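# Conjunctions are not Evolvable Distribution-Independently: A Short Proof

Claude

*Autonomous unpublished manuscript*

**Abstract**

Feldman (2011) proved that conjunctions are not evolvable distribution-independently with Boolean loss, by bounding from below the number of correlational statistical queries needed to learn them. We give a simpler proof of a stronger bound. It rests on the observation that, under a biased product distribution, a conjunction is a threshold of a single Fourier character. Distinct conjunctions therefore give exactly orthogonal perturbations of one constant function, and Bessel's inequality applies directly. At the same accuracy, the bound for conjunctions of $k$ variables improves from $(n/8k)^{k/3}/16$ to $(3n/k)^{k/2}/8$.

We also shorten the proof of Feldman's companion result that large-margin halfspaces are monotonically evolvable with every well-behaved loss function.

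## 1 Introduction

Natural selection responds to how well a mechanism performs overall, rather than to the individual cases on which it fails. Valiant's model of evolvability [13] treats this restriction as a problem in learning theory. A hypothesis is repeatedly mutated, and estimates of performance are the only guide to which mutation survives. Conjunctions are a natural test of such feedback. They are easy to learn from examples under any distribution, and monotone conjunctions were the first class shown to evolve under the uniform one [13]. Feldman and Valiant [7] asked whether a single algorithm can evolve them under all distributions.

### 1.1 Prior Work

Feldman showed that evolvability with Boolean loss is equivalent to learning from correlational statistical queries (CSQs) [4], and later answered the question in the negative [6]. Let $C_k$ be the class of conjunctions of at most $k$ out of $n$ variables. Theorem 3.5 of [6] states that a deterministic algorithm learning $C_k$ distribution-independently to accuracy $\epsilon\le 2^{-k}/6$, with $q$ CSQs of tolerance $\tau$, must have

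$$q/\tau^2\ \ge\ \frac1{16}\Big(\frac n{8k}\Big)^{k/3}. \tag{1}$$

That proof deletes the Fourier coefficients of degrees $1$ to $k/3$ from a conjunction, and uses a binomial tail estimate to show that the sign is unchanged. The resulting functions can still share characters. It therefore constructs a packing of sets with small intersections, and uses the pigeonhole principle to pass from each function to one of its characters. Chen et al. [3] use the same construction and a packing in their work on learning with Massart noise. We know of no simpler earlier proof.

Gollakota et al. [9] derive general CSQ lower bounds from threshold degree, but conjunctions have threshold degree one. Their bound for conjunctions concerns agnostic learning and does not imply (1).

### 1.2 Our Results

Our main contribution (Section 3) is a hard family for which the Fourier expansion, the tail estimate, the packing and the pigeonhole step are all unnecessary. The conjunction of the variables in $S$ equals

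$$\operatorname{sign}\Big(2\prod_{i\in S}\frac{4x_i-1}{3}-1\Big),$$

and these products are pairwise orthogonal when the bits are independent with mean $1/4$. This gives a stronger form of (1), for randomized algorithms as well as deterministic ones.

The overall strategy remains Feldman's [6]. We weight points by the absolute value of a function whose sign is the target, answer queries according to a constant function, and show that one hypothesis fits at most one target. Biased characters go back to Bahadur [1] and were used in learning by Furst et al. [8]. Bounding what a query reveals by orthogonality is standard [10, 2, 12].

Section 4 is independent of Section 3 and treats the positive result of [6] on halfspaces. There we keep Feldman's algorithm and his gradient argument, and only shorten the analysis.

## 2 Preliminaries

We write $[n]=\{1,\dots,n\}$ and $\langle\phi,\psi\rangle_D=\mathbf E_{x\sim D}[\phi(x)\psi(x)]$. Targets take values in $\{-1,1\}$ and hypotheses take values in $[-1,1]$. A randomized Boolean hypothesis is identified with its pointwise mean. The error of $h$ on target $f$ is

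$$\mathrm{err}_D(f,h)=\tfrac12\mathbf E_D|f-h|=\tfrac12\big(1-\langle f,h\rangle_D\big),$$

which equals $\mathbf{Pr}_D[f\ne h]$ for Boolean $h$. For $S\subseteq[n]$ and $x\in\{0,1\}^n$, let $t_S(x)=1$ if $x_i=1$ for all $i\in S$, and $t_S(x)=-1$ otherwise.

### 2.1 Learning from Correlational Statistical Queries

A CSQ is a function $g$ from the domain to $[-1,1]$. An answer is *valid* for $(f,D)$ at tolerance $\tau$ if it is within $\tau$ of $\langle f,g\rangle_D$. An algorithm *learns $C$ to accuracy $\epsilon$* if, for every $f\in C$, every $D$ and all valid answers, it outputs $h$ with $\mathrm{err}_D(f,h)\le\epsilon$. Running time is unrestricted. We may assume that a $q$-query algorithm outputs some hypothesis after at most $q$ queries even when the answers are invalid.

### 2.2 Evolvability

An evolution algorithm [13, 6] maintains a hypothesis $r$ for $G$ generations. In each generation an efficient randomized procedure, with no access to $f$ or $D$, produces a pool of $p$ mutations of $r$. The *performance* of $r$ is $1-\mathbf E_D[L(f,r)]$, where the loss function $L$ is scaled so that $L(y,-y)=2$. The performance of $r$, and of each other distinct member of the pool, is estimated on a fresh sample of $s$ points.

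For a tolerance $t$, a mutation is *beneficial* if its estimate exceeds that of $r$ by at least $t$, and *neutral* if the two differ by less than $t$. The next hypothesis is a random beneficial member of the pool, counted with multiplicity, or a random neutral one if none is beneficial. If neither kind exists, the process fails.

A class is *evolvable distribution-independently* if, for all its targets, all distributions, all starting hypotheses and all $\epsilon>0$, the final performance exceeds $1-\epsilon$ with probability at least $1-\epsilon$. Here $G,p,s$ and $1/t$ must be polynomial in $n$ and $1/\epsilon$. The evolution is *monotone* if, with that probability, the performance never decreases.

Evolvability *to accuracy $\epsilon(n)$* asks for this guarantee at one accuracy, with resources polynomial in $n$. In particular, an evolvable class is evolvable to accuracy $1/n$.

With *Boolean loss*, hypotheses are Boolean (possibly randomized) and the performance is $\langle f,r\rangle_D$. Each estimate is then an average of $s$ independent signs with that mean.

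## 3 Lower Bound on CSQ Learning of Conjunctions

Fix $m\in[n]$, and let $S$ and $T$ range over all $m$-element subsets of $[n]$. Let $\mu$ be the distribution on $\{0,1\}^n$ whose bits are independent and equal to $1$ with probability $1/4$. Define

$$\chi_S(x)=\prod_{i\in S}\frac{4x_i-1}{3}=\Big(-\frac13\Big)^{|\{i\in S\,:\,x_i=0\}|}.$$

Under $\mu$ the factors are independent, with mean $0$ and second moment $1/3$. So the functions $\chi_S$ have mean $0$, are pairwise orthogonal, and have squared norm $3^{-m}$. By Bessel's inequality, every query $g$ satisfies

$$\sum_S\langle\chi_S,g\rangle_\mu^2\le3^{-m}. \tag{2}$$

**Lemma 3.1** *Let $Z=1+2\cdot4^{-m}$. Then*

$$D_S(x)=\mu(x)\,t_S(x)\,\big(2\chi_S(x)-1\big)/Z$$

*is a probability distribution, and $D_S(x)\ge\mu(x)/2$ for every $x$.*

**Proof:** Where $t_S=1$ we have $2\chi_S-1=1$. Elsewhere $\chi_S\le1/9$, so $2\chi_S-1\le-7/9$. Since $Z\le3/2$, this gives $D_S/\mu\ge\frac79\cdot\frac23>\frac12$. The same two cases show that $t_S(2\chi_S-1)=1-2\chi_S+2\cdot\mathbf 1[t_S=1]$, whose mean under $\mu$ is $Z$. ∎

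**Theorem 3.2** *If a deterministic algorithm learns the monotone conjunctions of $m$ variables to accuracy $\epsilon\le4^{-m}/3$ with $q$ CSQs of tolerance $\tau$, then*

$$\binom nm\ \le\ 1+\frac{4q}{3^m\tau^2}. \tag{3}$$

**Proof:** Run the algorithm, answering each query $g$ with $-\mathbf E_\mu[g]/Z$, and let $h$ be the output. This run does not depend on $S$. Call $S$ *exposed* if some answer is invalid for $(t_S,D_S)$. By the definition of $D_S$,

$$\langle t_S,g\rangle_{D_S}=\big(2\langle\chi_S,g\rangle_\mu-\mathbf E_\mu[g]\big)/Z .$$

As $Z\ge1$, a query $g$ exposes $S$ only if $|\langle\chi_S,g\rangle_\mu|>\tau/2$. By (2), at most $4q/(3^m\tau^2)$ sets are exposed.

Every unexposed $S$ has $\mathrm{err}_{D_S}(t_S,h)\le\epsilon$, by the correctness of the algorithm. But at most one set has this property. Indeed, for $S\ne T$, each of $t_S,t_T$ is true while the other is false with $\mu$-probability at least $\frac34\cdot4^{-m}$. Lemma 3.1 and the triangle inequality then give

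$$\mathrm{err}_{D_S}(t_S,h)+\mathrm{err}_{D_T}(t_T,h)\ \ge\ \tfrac12\mathbf{Pr}_\mu[t_S\ne t_T]\ \ge\ \tfrac34\cdot4^{-m}\ >\ 2\epsilon .\qquad∎$$

The bound (1) follows by a choice of $m$.

**Corollary 3.3** *Let $n\ge2$ and $k\in[n]$. If a deterministic algorithm learns $C_k$ to accuracy $\epsilon\le2^{-k}/6$ with $q$ CSQs of tolerance $\tau$, then*

$$q/\tau^2\ \ge\ \frac18\Big(\frac{3n}k\Big)^{k/2}\ \ge\ \frac1{16}\Big(\frac n{8k}\Big)^{k/3}.$$

**Proof:** Take $m=\lceil k/2\rceil$. Then $m\le k$, $2^{-k}/6\le4^{-m}/3$ and $\binom nm\ge2$. Hence (3) gives $q/\tau^2\ge3^m\binom nm/8\ge(3n/m)^m/8\ge(3n/k)^{k/2}/8$. ∎

**Remark 3.4** For a randomized algorithm with success probability $\beta$, inequality (3) holds with $\beta\binom nm$ on the left. To see this, let the oracle for $(t_S,D_S)$ answer $-\mathbf E_\mu[g]/Z$ whenever that is valid, and answer exactly otherwise. For each fixing of the coins, the algorithm can succeed only on the exposed sets and on at most one other. Averaging over the coins gives the claim.

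**Remark 3.5** The hard distributions in [6] are within a constant factor of uniform, and this feature can be kept. Split the variables into disjoint pairs, and note that the product of two uniform bits is a bit of mean $1/4$. With these products in place of the $x_i$, and the uniform distribution in place of $\mu$, the same proof gives (3) with $\binom{\lfloor n/2\rfloor}{m}$ on the left. The targets are now conjunctions of $2m$ variables, and each $D_S$ is pointwise within a factor of $2$ of uniform.

Non-evolvability follows because CSQs can simulate evolution [4]. We include the simulation for completeness.

**Corollary 3.6** *If $k=\omega(1)$ and $\epsilon=o(1)$, then no algorithm evolves $C_k$ distribution-independently to accuracy $\epsilon$ with Boolean loss.*

**Proof:** Such an algorithm would use at most $q=G(p+1)$ estimates, with $q$ and $s$ polynomial in $n$. Simulate the estimate for $r$ by querying $r$ at tolerance $\tau=1/(2qs)$, clipping the answer to $[-1,1]$, and averaging $s$ independent signs with that mean. Each simulated sign can be coupled to the true one so that they differ with probability at most $\tau/2$. The two runs therefore differ with probability at most $1/4$.

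For large $n$ we obtain a CSQ algorithm with accuracy $\epsilon$ and success probability at least $3/4-\epsilon\ge1/2$. For any fixed $m$, we eventually have $k\ge m$ and $\epsilon\le4^{-m}/3$. Remark 3.4 then gives $q/\tau^2=\Omega(n^m)$ for every fixed $m$, a contradiction. ∎

## 4 Monotone Evolution of Halfspaces with Well-Behaved Loss

Following [6], a loss $L:\{-1,1\}\times[-1,1]\to[0,\infty)$ is *well-behaved* with positive constants $a,A,B$ if it is twice differentiable in its second argument and, for all $y$ and $z$,

$$L(y,y)=L'(y,y)=0,\quad L(y,-y)=2,\quad -yL'(y,z)\ge A\,L(y,z)^a,\quad L''(y,z)\le B.$$

These conditions imply $L\le2$ and $L'(y,-1)\le0\le L'(y,1)$.

Let $D$ be a distribution on the unit ball of $\mathbb R^n$. Put $x_0=1$ and $w\cdot x=\sum_{i=0}^nw_ix_i$. A halfspace $f$ has *margin $\gamma$ on $D$* if $f(x)(w\cdot x)\ge\gamma$ on the support of $D$ for some $w$ with $|w_0|\le1$ and $\sum_{i\in[n]}w_i^2\le1$. Let $P$ denote clipping to $[-1,1]$. The *$\alpha$-neighbors* of a hypothesis $\phi$ are the $2n+2$ functions $P(\phi\pm\alpha x_i)$.

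The next statement contains Theorem 4.4 of [6], whose step size has $2^{a+3}$ in place of our $4$.

**Theorem 4.1** *Let $L$ be well-behaved, let $f$ have margin $\gamma$ on $D$, and let $0<\alpha\le A\gamma\epsilon^{a+1}/(4B\sqrt n)$. If $\mathbf E_D[L(f,\phi)]>\epsilon$, then some $\alpha$-neighbor of $\phi$ has expected loss at most $\mathbf E_D[L(f,\phi)]-B\alpha^2/2$.*

**Proof:** The continuous function $z\mapsto L(y,P(z))-Bz^2/2$ is concave on each of $(-\infty,-1]$, $[-1,1]$ and $[1,\infty)$. Its slope does not jump upward at $\pm1$, because $L'(y,-1)\le0\le L'(y,1)$. It is therefore concave on $\mathbb R$ and lies below its one-sided tangents. So the usual descent inequality (see, e.g., [11]) survives clipping: for $z\in[-1,1]$ and $u\in\mathbb R$,

$$L(y,P(z+u))\le L(y,z)+uL'(y,z)+Bu^2/2 .$$

Let $W=\sum_{i=0}^n|w_i|\le2\sqrt n$. Choose $i$ with probability $|w_i|/W$ and move to $P(\phi+\alpha\operatorname{sign}(w_i)x_i)$. On average, the expected loss changes by at most

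$$\frac\alpha W\,\mathbf E_D[L'(f,\phi)\,(w\cdot x)]+\frac{B\alpha^2}2\ \le\ -\frac{\alpha A\gamma}{2\sqrt n}\,\mathbf E_D[L(f,\phi)^a]+\frac{B\alpha^2}2\ \le\ -\frac{B\alpha^2}2 .$$

The last step uses $\mathbf E_D[L^a]\ge\mathbf E_D[L^{a+1}]/2\ge\epsilon^{a+1}/2$, which follows from $L\le2$ and Jensen's inequality. ∎

The known conversion of improving neighborhoods into monotone evolution [5] now gives Theorem 4.6 of [6].

**Corollary 4.2** *Halfspaces of margin $\gamma\ge1/\mathrm{poly}(n)$ are monotonically and distribution-independently evolvable with every well-behaved loss.*

**Proof:** Take the largest $\alpha$ that Theorem 4.1 allows for $\epsilon/2$. Set $\eta=B\alpha^2/2$, $t=\eta/2$, $G=\lfloor8/\eta\rfloor+1$ and $\Delta=\epsilon/(4G)$. A hypothesis is stored as a list of clipped steps from the zero function. A mutation of $\phi$ is a uniformly random $\alpha$-neighbor with probability $\Delta$, and $\phi$ itself otherwise.

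By Hoeffding's inequality, there are polynomial $p$ and $s$ for which the following hold in all generations with probability at least $1-\epsilon/2$:

- every neighbor appears in the pool;
- copies of the current hypothesis form at least a $1-2\Delta$ fraction of the pool;
- every estimate is accurate to within $\eta/8$.

Under these conditions each beneficial mutation raises the true performance by at least $\eta/4$. By Theorem 4.1, one is available whenever the loss exceeds $\epsilon/2$. When none is available, the current hypothesis is retained with probability at least $1-2\Delta$. So, except with probability $\epsilon/2+2\Delta G=\epsilon$, these conditions hold and the performance never decreases. Since it lies in $[-1,1]$, it cannot rise by $\eta/4$ in all $G$ generations. Hence it reaches $1-\epsilon/2$. ∎
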